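\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Step}{\operatorname{Step}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cC}{\mathcal{C}}

\title{Learning Many ADMM Penalty Parameters: The Best Tuned Rate, up to a Constant, for Convex Problems with a Unique Saddle Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The speed of the Alternating Direction Method of Multipliers (ADMM) depends on its penalty and relaxation parameters. When $m$ groups of constraints each have their own penalty, a grid search is exponential in $m$. We show that the best choice can nevertheless be matched. Consider a sum of two convex functions with a unique primal--dual solution. Let $\tau^*$ be the number of iterations that over-relaxed ADMM needs to halve its error from a worst starting point, with the best penalties in $[1/\kappa,\kappa]^m$ and the best relaxation in $(0,2]$ for that instance. We give a deterministic anchored variant of ADMM that reduces the residual by a factor $\varepsilon$ in $O(\tau^*(\log(1/\varepsilon)+m\log^3\kappa))$ iterations. The constant is universal, $\tau^*$ need not be known, and neither smoothness nor strong convexity is assumed. For linear quadratic problems (LQPs), a randomized method replaces the term $m\log^3\kappa$ by a polylogarithmic one, even with one penalty per coordinate. For LQPs both methods also match, up to a constant, any spectral gap that persists when the penalties are rescaled by a common factor in $[1,2]$.
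\end{abstract}

\section{Introduction}

ADMM splits a convex problem into two simpler sub-problems and couples them through a quadratic penalty. It converges for every positive penalty, but the iteration count can vary by orders of magnitude. Over-relaxation adds a further parameter.

Song et al.\ \cite{song} point to the lack of a universal way to compute these parameters. For LQPs, they select one penalty by numerical gradient descent on the spectral radius of the iteration matrix, and then obtain the relaxation from its extreme eigenvalues. Their aim is the best choice for the instance at hand, including instances such as image registration, where both Hessians are singular and do not commute. They also suggest non-smooth $L_1$ problems as a further target.

Three difficulties stand between this approach and a universal method. Computing extreme eigenvalues may cost more than solving the problem. A non-quadratic problem has no fixed iteration matrix. Finally, constraints with different scales call for different penalties, so the search is no longer one-dimensional.

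This paper asks whether a method that only solves the ADMM sub-problems can be as fast as the best tuned ADMM, \emph{with the cost of tuning included}. We assume a unique primal--dual solution and a prescribed range $[1/\kappa,\kappa]$ for the $m$ penalties. Our methods add an anchor term to ADMM, which does not change the sub-problems. The contributions are as follows.

\begin{itemize}
\item For general convex problems, we match the linear rate of the best penalties and the best relaxation in $(0,2]$ up to a universal constant. Learning costs an additive $O(\tau^*m\log^3\kappa)$ iterations, independently of the dimension (Theorem 1). If the tuned ADMM converges linearly only near the solution, we still converge globally and match its local rate up to a constant (Corollary 1).
\item For LQPs, we compute suitable penalties in $\tau^*$ times a polylogarithmic number of iterations, with high probability and for any $m$ (Theorem 2). The method descends a convex spectral function whose gradient is estimated from sub-problem solves.
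\item For LQPs, we connect these guarantees to the spectral radius. A spectral gap that persists under a common rescaling of the penalties over $[1,2]$ gives a finite-time guarantee with a dimension-free constant, although the iteration matrix need not be normal (Theorem 3).
\end{itemize}

\section{Related Works}

Ghadimi et al.\ \cite{ghadimi} derived optimal parameters for particular quadratic problems. Nishihara et al.\ \cite{nishihara} and Giselsson and Boyd \cite{giselsson} optimized rate bounds when one term is smooth and strongly convex, and the latter also selected a penalty matrix by minimizing a condition number. These bounds are worst-case over a class of problems and need curvature information.

Adaptive rules include residual balancing \cite{he}, spectral estimates \cite{xu}, multi-parameter rules \cite{lozenski} and online updates \cite{online}. Zaupa and Johansson \cite{zaupa} prove fast convergence of per-constraint rules after the active set is identified, for strongly convex quadratic programs with a constraint matrix of full row rank. Zhang, Gao and Udell \cite{zhang} obtain hindsight guarantees for a matrix that scales the fixed-point residual. Their analysis needs a smooth term, and the penalty inside the sub-problems stays fixed.

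The closest predecessor of Theorem 1 is the multidimensional backtracking of Kunstner et al.\ \cite{kunstner}, from which we take the idea of turning a failed step into a cutting plane. They treat gradient descent on smooth strongly convex functions and match the best diagonal step sizes up to a factor of order $\sqrt n$ in dimension $n$. The closest predecessor of Theorem 2 is the work of Jambulapati et al.\ \cite{jambulapati}, who compute a near-optimal diagonal preconditioner of a positive definite matrix from matrix--vector products. Convexity of singular value objectives in logarithmic scalings appears in \cite{sezginer,dogan}.

We also use several known principles. Linear convergence implies an error bound \cite{abbas}, and error bounds imply quadratic growth \cite{drus}. Proximal point steps and restarts convert an error bound into a linear rate \cite{rockafellar,applegate}. Anchoring goes back to Halpern \cite{halpern}. We prove the versions that we need.

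To our knowledge, no earlier method is guaranteed to match the best multi-parameter ADMM on each convex instance with overhead polynomial in $m$. The obstacle is that the error involves both the penalties and their reciprocals, so a slow run does not directly give a convex constraint on the penalties. We treat the two as separate unknowns and use convexity of the objective to connect them again.

\section{Methodology}

We first write ADMM as a fixed-point iteration and define the benchmark. We then introduce the anchored step used by our algorithms. The remaining subsections treat general convex problems, LQPs, and the spectral radius.

\subsection{Notations and Fixed-Point Iterations}

Let $f,g$ be closed proper convex functions on $\R^n$, and consider
\begin{equation}\label{prob}
\min_{x,y}\ f(x)+g(y)\quad\text{subject to}\quad x=y .
\end{equation}
Fix nonzero orthogonal projections $\Pi_1,\dots,\Pi_m$ that sum to $I$, and fix $\kappa\ge3$. A \emph{penalty} is a matrix $\Theta=\sum_i\theta_i\Pi_i$ with all $\theta_i>0$. It is \emph{admissible} if $\theta\in[1/\kappa,\kappa]^m$. The norm $\|\cdot\|$ is Euclidean, and all constants in $O(\cdot)$ are universal.

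The sub-problem $\min_x f(x)+\frac12\|\Theta^{1/2}x-z\|^2$ yields the unique pair $(x,\lambda)$ with $\lambda\in\partial f(x)$ and $z=\Theta^{1/2}x+\Theta^{-1/2}\lambda$. Put $R_fz=\Theta^{1/2}x-\Theta^{-1/2}\lambda$, and define $R_g$ in the same way. Both maps are nonexpansive. Over-relaxed ADMM is equivalent to iterating \cite{eckstein}
\[
T_{\Theta,\alpha}=(1-\tfrac\alpha2)I+\tfrac\alpha2R_gR_f ,
\]
where $\alpha=1$ gives ordinary ADMM. One \emph{iteration} always means one solve of each sub-problem.

A \emph{state} is a tuple $\sigma=(x,y,\lambda,\nu)$ with $\lambda\in\partial f(x)$ and $\nu\in\partial g(y)$. Its \emph{position} and \emph{residual} are
\[
w=(u,v)=\Big(\frac{x+y}2,\frac{\lambda-\nu}2\Big),\qquad r=(q,p)=(\lambda+\nu,\ x-y).
\]
Decorations on $\sigma$ carry over to these vectors. The identity $\ip rw=\ip\lambda x+\ip\nu y$, applied to differences, gives
\begin{equation}\label{mono}
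\ip{r-r'}{w-w'}\ge0\quad\text{for all states }\sigma,\sigma'.
\end{equation}

\noindent\textbf{Standing assumption.} Exactly one state $\sigma^*$ has zero residual. Equivalently, the Lagrangian of \eqref{prob} has a unique saddle point. Then $T_{\Theta,\alpha}$ has a unique fixed point $z^*$.
\medskip

For $\delta\in(0,\infty]$, the \emph{halving time} $\tau_\delta(\Theta,\alpha)$ is the least integer $k\ge1$ such that
\[
\|T_{\Theta,\alpha}^kz-z^*\|\le\tfrac12\|z-z^*\|\quad\text{whenever }\|z-R_gR_fz\|\le\delta .
\]
It is infinite if no such $k$ exists. The benchmark $\tau^*_\delta$ is its minimum over admissible $\Theta$ and $\alpha\in(0,2]$. We write $\tau^*=\tau^*_\infty$, so that $\tau^*_\delta\le\tau^*$.

For $c=(t,s)\in\R^{2m}_{++}$, we measure positions and residuals by
\[
\|w\|_c^2=\sum_i\big(t_i\|\Pi_iu\|^2+s_i\|\Pi_iv\|^2\big),\qquad
|r|_c^2=\sum_i\big(s_i\|\Pi_iq\|^2+t_i\|\Pi_ip\|^2\big).
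\]
A subscript $\Theta$ means $t_i=\theta_i$ and $s_i=1/\theta_i$. These two norms are then dual to each other. They are the Euclidean norms of the \emph{normalized} vectors $\tilde w=(\Theta^{1/2}u,\Theta^{-1/2}v)$ and $\tilde r=(\Theta^{-1/2}q,\Theta^{1/2}p)$.

For fixed $\Theta$, states correspond bijectively to the vectors
\[
a=(a_1,a_2)=(\Theta^{1/2}x+\Theta^{-1/2}\lambda,\ \Theta^{1/2}y+\Theta^{-1/2}\nu)\in\R^{2n}.
\]
Define the nonexpansive map $Ua=(R_ga_2,R_fa_1)$ and the map $\Omega(a_1,a_2)=(a_1+a_2,a_1-a_2)$, which multiplies norms by $\sqrt2$. Substitution gives
\begin{equation}\label{wave}
\tfrac12(a+Ua)=\Omega\tilde w,\qquad a-Ua=\Omega\tilde r .
\end{equation}

\begin{lemma}\label{eb}
Let $\alpha\in(0,2]$ and $5\tau_\delta(\Theta,\alpha)\le K<\infty$. Every state with $|r|_\Theta\le\delta/2$ satisfies
\begin{equation}\label{EB}
\|w-w^*\|_\Theta\le K|r|_\Theta .
\end{equation}
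Moreover, \eqref{EB} for these states implies that every state with $|r|_\Theta\le\delta/4$ satisfies
\begin{equation}\label{growth}
\|\Theta^{1/2}(u-u^*)\|^2\le4K^2\|\Theta^{1/2}p\|^2+8K\ip r{w-w^*}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\tau=\tau_\delta(\Theta,\alpha)$. By \eqref{wave},
\[
\|a_1-R_gR_fa_1\|\le\|a_1-R_ga_2\|+\|a_2-R_fa_1\|\le2|r|_\Theta .
\]
By nonexpansiveness, $\tau$ iterations move $a_1$ by at most $2\tau|r|_\Theta$. They halve its distance to $z^*$, so $\|a_1-z^*\|\le4\tau|r|_\Theta$. Thus $(a_1,R_fa_1)$ is within $4\sqrt2\,\tau|r|_\Theta$ of $(z^*,R_fz^*)=\Omega\tilde w^*$. By \eqref{wave}, it is within $|r|_\Theta/\sqrt2$ of $\Omega\tilde w$. This proves \eqref{EB}.

For \eqref{growth}, normalize so that $\Theta=I$. Translate the variables and add opposite linear terms and suitable constants to $f$ and $g$, so that $w^*=0$, $f(0)=g(0)=0$ and $f,g\ge0$. Residuals are unchanged, and convexity gives $f(x)+g(y)\le\ip rw$. Let $(x',y')$ minimize
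\[
f(x')+g(y')+\frac K2\|x'-y'\|^2+\frac1{2K}\Big\|\frac{x'+y'}2-u\Big\|^2 .
\]
The optimality conditions give a state $\sigma'$ with $q'=(u-u')/K$. Comparing the objective with its value at $(x,y)$ gives
\[
K^2\|r'\|^2\le2K\ip rw+K^2\|p\|^2\le3K^2\|r\|^2 .
\]
Hence \eqref{EB} applies to $\sigma'$, and $\|u\|\le\|u'\|+K\|q'\|\le2K\|r'\|$. Squaring proves \eqref{growth}.
\end{proof}

Inequality \eqref{growth} is affine in $\Theta$, whereas the square of \eqref{EB} also involves $\Theta^{-1}$. Its proof is the only place where Theorem 1 uses function values.

\subsection{Anchored ADMM}

Take a state $\sigma$, a penalty $\Theta$, a number $N\ge1$, a target residual $d$ and a tolerance $\eta\in(0,\frac12]$. Starting from the vector $a$ of $\sigma$, apply $\lceil N\ln(1/\eta)\rceil$ times the map
\[
F(a)=\frac{2N-1}{2N+1}\,Ua+\frac2{2N+1}\,\Omega(\tilde w+N\tilde d).
\]
Here $\tilde w$ is the fixed normalized position of $\sigma$, and $d$ is normalized as a residual. We call the resulting state $\Step(\sigma,\Theta,N,d,\eta)$. It costs $O(N\log(1/\eta))$ iterations.

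\begin{lemma}\label{step}
Let $\Lambda=\operatorname{diag}(\Theta,\Theta^{-1})$. The state $\sigma'=\Step(\sigma,\Theta,N,d,\eta)$ satisfies
\begin{equation}\label{prox}
w'=w-N\Lambda^{-1}(r'-d)+e,\qquad\|e\|_\Theta\le\eta N|r-d|_\Theta,\qquad |r'-d|_\Theta\le2|r-d|_\Theta .
\end{equation}
If $d=0$, then $\|a'-a^*\|\le\|a-a^*\|$, and every state $\hat\sigma$ satisfies
\begin{equation}\label{far}
N|r'|_\Theta\le\|w-\hat w\|_\Theta+2N|\hat r|_\Theta+\eta N|r|_\Theta .
\end{equation}
\end{lemma}

\begin{proof}
Normalize so that $\Theta=I$, and define $e$ at each iterate by the first equation in \eqref{prox}. By \eqref{wave}, $\Omega e=(N+\frac12)(a-F(a))$. Initially $e=N(r-d)$, and $F$ has Lipschitz constant $\frac{2N-1}{2N+1}\le\exp(-1/N)$. This bounds $e$.

Put $h=\|r-d\|$ and $h'=\|r'-d\|$. Inequality \eqref{mono} gives $h'^2\le hh'+\eta h(h+h')$, so $h'\le2h$.

Now let $d=0$. The ball about $a^*$ through the initial $a$ is invariant under $U$ and contains the anchor $\frac12(a+Ua)$. It is therefore invariant under $F$. Finally, \eqref{mono} for $\sigma'$ and $\hat\sigma$ reads
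\[
N\|r'-\hat r\|^2\le\ip{r'-\hat r}{w-\hat w+e-N\hat r},
\]
which implies \eqref{far}.
\end{proof}

Suppose that \eqref{EB} holds at $\sigma$ and $N\ge3K$. By \eqref{far} with $\hat\sigma=\sigma^*$, a step with $d=0$ and $\eta=1/8$ halves the residual. It remains to find a penalty for which such steps succeed.

\subsection{Learning the Penalties for Convex Problems}

We search for a pair $c=(t,s)$, where $t$ stands for the penalties and $s$ for their reciprocals. The search starts from the convex body
\[
\cC_0=\{(t,s):\ 0<t_i,s_i\le2\kappa,\ t_is_i\ge1\ \text{for all }i\}.
\]
Each $c\in\cC_0$ determines two penalties,
\[
\Theta_t=\sum_it_i\Pi_i,\qquad\Theta_c=\sum_i\sqrt{t_i/s_i}\;\Pi_i .
\]
We abbreviate the norm subscript $\Theta_t$ to $t$. The solver runs with $\Theta_t$. The penalty $\Theta_c$ is used only after a step fails. Its purpose is that the corresponding $\Lambda$ satisfies $\|\Lambda^{-1}r\|_c=|r|_c$, even when $t_is_i\ne1$.

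Let $M$ be a guess for the error bound constant, and let $N=128M$. Suppose that a step from $\sigma$ fails to halve $|r|_t$. We then test the following inequalities in the unknown $c'=(t',s')$ at the point $c'=c$, and stop at the first one that fails. All steps in these tests use $\Theta_c$, $N$ and $\eta=1/(256\kappa)$.

\begin{enumerate}
\item[(a)] From $\sigma_0=\sigma$, take $J=\lceil\log_2(36\kappa^3)\rceil$ steps with target $0$, giving $\sigma_1,\dots,\sigma_J$. After each step test
\begin{equation}\label{C1}
\|w_{j+1}-w_j\|_{c'}^2\le M^2\big(|r_j|_{c'}^2+|r_{j+1}|_{c'}^2\big).
\end{equation}
\item[(b)] Put $\hat\sigma=\sigma_J$ and $D=\|w-\hat w\|_t$. Test
\begin{equation}\label{C2}
\sum_it_i'\|\Pi_i(u-\hat u)\|^2\le4M^2\sum_it_i'\|\Pi_ip\|^2+16MD|r|_t+M^2|r|_t^2 .
\end{equation}
\item[(c)] Take one step from $\hat\sigma$ with target $d=\big(0,\ \Theta_t^{-1}(v-\hat v)/(2M)\big)$, giving $\check\sigma$. Test \eqref{C1} for the pair $\hat\sigma,\check\sigma$.
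\end{enumerate}
Every tested inequality is affine in $c'$. Algorithm 1 uses the failed one as a cutting plane.

\begin{center}
\begin{tabular}{p{0.92\linewidth}}
\hline
\textbf{Algorithm 1:} Self-tuning ADMM for convex problems\\
\hline
\textbf{Input:} a state $\sigma^\circ$ and a tolerance $0<\varepsilon<\|r^\circ\|$\\
\textbf{Initialize:} $M=1$ and $\cC=\cC_0$\\
\textbf{Repeat} the following round:\\
\quad1. Let $c=(t,s)$ be the centroid of $\cC$. Set $N=128M$ and $\sigma=\sigma^\circ$.\\
\quad2. While $\sigma'=\Step(\sigma,\Theta_t,N,0,1/8)$ satisfies $|r'|_t\le\frac12|r|_t$:\\
\qquad\quad set $\sigma=\sigma'$, and \textbf{return} $\sigma$ if $\|r\|\le\varepsilon$.\\
\quad3. If $\|r\|\le\frac12\|r^\circ\|$, set $\sigma^\circ=\sigma$.\\
\quad4. Run (a)--(c) from $\sigma$. Add the first failed inequality to the constraints of $\cC$.\\
\quad5. If $\operatorname{vol}(\cC)<1$, double $M$ and reset $\cC=\cC_0$.\\
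\hline
\end{tabular}
\end{center}

\begin{theorem}
Suppose that \eqref{prob} has a unique saddle point. Let $\varrho$ be the Euclidean norm of the initial residual, and let $\delta=40\kappa^3\varrho$. Algorithm 1 always returns a state with $\|r\|\le\varepsilon$. If $\tau^*_\delta<\infty$, its total number of iterations, including all tests, is
\[
O\Big(\tau^*_\delta\Big(\log\frac\varrho\varepsilon+m\log^3\kappa\Big)\Big).
\]
\end{theorem}

\begin{proof}
Appendix 1 shows that some test always fails, and that for $M\ge10\tau^*_\delta$ every cut preserves a fixed box of volume one. The bound then follows by counting cuts.
\end{proof}

The centroid and volume computations take place in dimension $2m$ and use no sub-problem solves. They can be replaced by the ellipsoid method, because the proof only needs $c\in\cC_0$ and a decrease of volume. One starts from the ball circumscribing $[0,2\kappa]^{2m}$, and cuts off any center outside $\cC_0$ by a separating hyperplane. Each cut then needs $O(m^2)$ arithmetic operations, and $m\log^3\kappa$ becomes $m^2\log^3\kappa$.

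\begin{corollary}
Under the standing assumption, suppose that $\tau^*_{\rm loc}=\min_{\delta>0}\tau^*_\delta$ is finite. Call Algorithm 1 with tolerances $\varrho\exp(-j^2)$, $j=1,2,\dots$, each time from the previous output, skipping tolerances already met. From any initial state, the number $k(\varepsilon)$ of iterations needed to reach $\|r\|\le\varepsilon$ satisfies
\[
\limsup_{\varepsilon\to0}\frac{k(\varepsilon)}{\log(1/\varepsilon)}=O(\tau^*_{\rm loc}).
\]
\end{corollary}

\begin{proof}
Every call terminates. For large $j$, call $j$ has benchmark $\tau^*_{\rm loc}$ and costs $O(\tau^*_{\rm loc}(j+m\log^3\kappa))$. Sum over $j\le1+\sqrt{\ln(\varrho/\varepsilon)}$.
\end{proof}

\subsection{Learning the Penalties for LQPs}

We now take $f(x)=\frac\mu2\|Ax-b\|^2$ and $g(y)=\frac12\|Ly\|^2$ with $\mu>0$. Write $P=\mu A^TA$ and $Q=L^TL$. The standing assumption means $P+Q\succ0$. Put
\[
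X=(P+Q)^{-1},\qquad Y=PXQ=P-PXP,\qquad Z=\tfrac12X(Q-P).
\]
For $b=0$, the state with residual $(q,p)$ has $x=X(q+Qp)$ and $y=X(q-Pp)$. Therefore
\[
w=H\begin{pmatrix}q\\-p\end{pmatrix},\qquad H=\begin{pmatrix}X&-Z\\-Z^T&-Y\end{pmatrix}.
\]
The matrix $H$ is symmetric. It is invertible, since $w=0$ forces $y=-x$ and $(P+Q)x=0$. Write $\theta_i=\exp(\omega_i)$ and $R=\ln\kappa$, and define
\[
E(\omega)=\operatorname{diag}\Big(\sum_i\omega_i\Pi_i,\ -\sum_i\omega_i\Pi_i\Big),\qquad H_\omega=e^{E(\omega)/2}He^{E(\omega)/2}.
\]
Then $\tilde w=H_\omega(\tilde q,-\tilde p)$. For any $b$, a difference of states is a state for $b=0$. Hence the best constant in \eqref{EB} is $K(\Theta)=\|H_\omega\|$.

To expose the slow directions, we use the filter
\[
B=H_\omega^2(H_\omega^2+N^2I)^{-1}.
\]
Appendix 2 applies it using sub-problem solves alone. A \emph{probe} is an approximation of $B^k\xi$ with error at most $2^{-8k}\|\xi\|/(12R)$, where $\xi\in\R^{2n}$ is a fresh standard Gaussian vector. Algorithm 2 lowers a penalty where the probes are mainly primal, and raises it where they are mainly dual.

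\begin{center}
\begin{tabular}{p{0.92\linewidth}}
\hline
\textbf{Algorithm 2:} Penalty selection for LQPs\\
\hline
\textbf{Input:} a failure probability $\beta\in(0,1)$\\
\textbf{For} $N=1,2,4,\dots$:\\
\quad1. Set $k=\lceil\log_2(8nN/\beta)\rceil$, $\gamma=1/(96kR^2)$ and $\omega=0$.\\
\quad2. Repeat $\lceil(6k+\ln(4R))/\gamma\rceil$ times:\\
\qquad\quad let $\hat G_i$ be the mean of $\|\Pi_iu\|^2-\|\Pi_iv\|^2$ over $\lceil32R^2\rceil$ probes $(u,v)$;\\
\qquad\quad set $\omega_i=(1-\gamma)\omega_i-\gamma R\operatorname{sign}(\hat G_i)$ for all $i$, using the same probes.\\
\quad3. If one further probe has norm at most $2^{-2k}$, \textbf{return} $\Theta$ and $N$.\\
\hline
\end{tabular}
\end{center}

\begin{theorem}
Consider an LQP with $P+Q\succ0$ and any $m\le n$. With probability at least $1-\beta$, Algorithm 2 returns an admissible $\Theta$ with $K(\Theta)\le N\le120\tau^*$ after
\[
O\Big(\tau^*\log^4\kappa\ \log^4\frac{2n\tau^*\ln\kappa}{\beta}\Big)
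\]
iterations. On this event, for every data vector $b$ and every state $\sigma$, the call $\Step(\sigma,\Theta,3N,0,1/8)$ halves $|r|_\Theta$ in $O(\tau^*)$ iterations.
\end{theorem}

\begin{proof}
The first assertion is proved in Appendix 2. The second follows from \eqref{far}.
\end{proof}

\subsection{Comparison with the Spectral Radius}

For a non-normal matrix, the spectral radius $\rho$ describes only the asymptotic rate. The next theorem shows that our methods also compete with this rate, provided it is stable under a common rescaling of the penalties. Relaxations above $2$ are allowed here.

\begin{theorem}
Consider an LQP with $P+Q\succ0$. Let $\Theta$ be admissible, $\bar\alpha\ge1$ and $\rho_0\in[0,1)$. Suppose that for each $t\in[1,2]$ there is $\alpha\in(0,\bar\alpha]$ with $\rho(T_{t\Theta,\alpha})\le\rho_0$. Then
\[
K(\Theta)=O\Big(\frac{\bar\alpha}{1-\rho_0}\Big).
\]
Consequently, Theorems 1 and 2 hold with $O(\bar\alpha/(1-\rho_0))$ in place of $\tau^*_\delta$ and $\tau^*$.
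\end{theorem}

\begin{proof}
The bound is proved in Appendix 3. The proofs of Theorems 1 and 2 use the benchmark only through \eqref{EB} at one admissible penalty.
\end{proof}

\section{Applications}

This section illustrates the scope of the theorems. We report no numerical experiments.

\subsection{Several Penalties}
Take $P=Q=\operatorname{diag}(1/\kappa,\kappa)$. For every scalar penalty and every $\alpha\in(0,2]$, the iteration matrix has an eigenvalue of at least $((\kappa-1)/(\kappa+1))^2$. The halving time is therefore at least of order $\kappa$. With two penalties, $\Theta=P$ and $\alpha=2$ give $\tau^*=1$. Thus our benchmark can be much smaller than the best scalar one.

\subsection{Diffeomorphic Image Registration}
In the registration model of \cite{song}, $P$ has rank at most one at each pixel, and the kernel of $Q$ consists of the constant velocity fields. Hence $P+Q\succ0$ whenever the image gradients span the plane. Theorems 1 and 2 then apply, without any assumption that $P$ and $Q$ commute or that the spectrum is real. Our bounds count sub-problem solves, so the groups should keep these cheap. One penalty per velocity component preserves both the pointwise solver and the Fourier solver, whereas one penalty per pixel does not preserve the latter.

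\subsection{Non-Smooth Regularization}
Let $f(x)=\frac\mu2\|Ax-b\|^2$ and $g(y)=\|y\|_1$, and suppose the minimizer is unique. The multiplier is then unique because $f$ is differentiable. The map $I-T_{\Theta,1}$ is piecewise affine, so it satisfies an error bound for small residuals \cite{robinson}. Since $T_{\Theta,1}$ is firmly nonexpansive, $\tau^*_{\rm loc}$ is finite. Corollary 1 therefore applies for any grouping of the coordinates, without strict complementarity.

\section{Conclusion}

For convex problems with a unique saddle point, the linear rate of the best ADMM with $m$ penalties in a prescribed range can be matched up to a universal constant. The additive cost of learning is linear in $m$, and for LQPs it is a polylogarithmic multiple of the best halving time. The guarantees concern anchored ADMM, and the constants have not been optimized. We do not know whether uniqueness can be dropped, or whether the dependence on $m$ is necessary for non-quadratic problems.

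\subsection*{Appendix 1}

For $c\in\cC_0$, the eigenvalues of $\Theta_t$ and $\Theta_c$ lie in $[1/(2\kappa),2\kappa]$. Since $1\le t_is_i\le4\kappa^2$, we have
\begin{equation}\label{norms}
\|w\|_t\le\|w\|_c\le2\kappa\|w\|_t,\qquad\|w\|_{\Theta_c}\le\|w\|_c\le\sqrt{2\kappa}\,\|w\|_{\Theta_c},
\end{equation}
and the same holds for residuals. In this appendix $\gamma=M/N=1/128$.

\paragraph{Some test fails.}
Consider a step within the tests, from $\sigma_-$ to $\sigma_+$ with target $d$. By \eqref{prox} and \eqref{norms}, its error satisfies $\|e\|_c\le M|r_--d|_c$. If the pair passes \eqref{C1}, the identity $\|\Lambda^{-1}r\|_c=|r|_c$ gives
\begin{equation}\label{slow}
|r_+-d|_c\le\gamma\big(|r_-|_c+|r_+|_c+|r_--d|_c\big).
\end{equation}
For $d=0$ this implies $|r_+|_c\le\frac12|r_-|_c$. If all tests in (a) pass, then
\begin{equation}\label{tiny}
|\hat r|_t\le|\hat r|_c\le2^{-J}\,2\kappa|r|_t\le\frac{|r|_t}{18\kappa^2}.
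\end{equation}
The failed step in line 2 has $|r'|_t>\frac12|r|_t$. By \eqref{far} and \eqref{tiny},
\[
D\ge N|r|_t\Big(\frac12-\frac18-\frac19\Big)\ge\frac N4|r|_t>0 .
\]
In particular,
\begin{equation}\label{small}
M|r|_t\le4\gamma D,\qquad M|\hat r|_c\le\gamma D .
\end{equation}
Write $D^2=D_u^2+D_v^2$, where $D_u=\|\Theta_t^{1/2}(u-\hat u)\|$ and $D_v=\|\Theta_t^{-1/2}(v-\hat v)\|$.

If (b) passes, then \eqref{small} gives
\[
D_u^2\le5M^2|r|_t^2+16MD|r|_t\le(80\gamma^2+64\gamma)D^2\le65\gamma D^2 .
\]
Suppose that (c) also passes. Its target has zero first component, so its norm does not involve $s$. We have $M|d|_c=D_v/2$ and $M\ip d{w-\hat w}=D_v^2/2$. By \eqref{slow} and \eqref{small},
\[
(1-\gamma)M|\check r-d|_c\le\gamma(D_v+2\gamma D),
\]
so $M|\check r-d|_c\le2\gamma D$. Using \eqref{C1} once more,
\[
M|\check r|_c\le\tfrac12D_v+2\gamma D,\qquad\|\check w-\hat w\|_c\le\tfrac12D_v+3\gamma D .
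\]
Monotonicity between $\sigma$ and $\check\sigma$ gives
\[
\ip{\check r}{w-\hat w}\le\ip r{w-\check w}+\ip{\check r}{\check w-\hat w}.
\]
Multiply by $M$ and estimate the products in the dual $t$-norms, which are at most the $c$-norms. This yields
\begin{align*}
\tfrac12D_v^2-2\gamma D^2&\le4\gamma D\big(D+\tfrac12D_v+3\gamma D\big)+\big(\tfrac12D_v+3\gamma D\big)^2\\
&\le\tfrac14D_v^2+(9\gamma+21\gamma^2)D^2 .
\end{align*}
Hence $D_v^2\le48\gamma D^2$. Together the two bounds give $D^2\le\frac{113}{128}D^2$, a contradiction. So line 4 always finds an inequality that fails at $c$.

\paragraph{The cuts are valid for large $M$.}
Suppose $\tau^*_\delta<\infty$ and $M\ge10\tau^*_\delta$. Let $\Theta^*$ attain the benchmark, and denote its norms by a subscript $*$. Lemma \ref{eb} holds for $\Theta^*$ with $K=M/2$. Also
\begin{equation}\label{star}
|\cdot|_*\le\sqrt2\,\kappa\min\{|\cdot|_t,\ |\cdot|_{\Theta_c}\}.
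\end{equation}

We first check that Lemma \ref{eb} covers every tested state. The stored residual never grows, so $|r|_t\le\sqrt{2\kappa}\,\varrho$ and $\chi:=|r|_c\le(2\kappa)^{3/2}\varrho$. While the tests in (a) pass, $|r_j|_c\le2^{-j}\chi$, and \eqref{prox} gives $|r_{j+1}|_{\Theta_c}\le2\chi$. If they all pass, summing the square roots of \eqref{C1} gives $D\le3M\chi$. Then $|d|_c\le\frac32\chi$, and \eqref{prox} gives $|\check r|_{\Theta_c}\le3|d|_c+2|\hat r|_c\le5\chi$. By \eqref{star}, every tested residual has $*$-norm at most $20\kappa^{5/2}\varrho\le\delta/2$. Moreover $|r|_*\le2\kappa^{3/2}\varrho\le\delta/4$.

Now consider the box
\[
\mathcal G=\{(t',s'):\ \theta_i^*\le t_i'\le2\theta_i^*,\ \ 1/\theta_i^*\le s_i'\le2/\theta_i^*\ \text{for all }i\}\subset\cC_0 .
\]
It has volume one. For $c'\in\mathcal G$ and any tested pair, \eqref{EB} gives
\[
\|w_+-w_-\|_{c'}^2\le2\|w_+-w_-\|_*^2\le4K^2\big(|r_+|_*^2+|r_-|_*^2\big)\le M^2\big(|r_+|_{c'}^2+|r_-|_{c'}^2\big).
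\]
So \eqref{C1} holds on $\mathcal G$. Next, $\ip r{w-w^*}\le D|r|_t+K|r|_*|\hat r|_*$. By \eqref{growth} for $\sigma$ and \eqref{EB} for $\hat\sigma$,
\begin{align*}
\sum_it_i'\|\Pi_i(u-\hat u)\|^2
&\le4\|(\Theta^*)^{1/2}(u-u^*)\|^2+4\|\hat w-w^*\|_*^2\\
&\le4M^2\sum_it_i'\|\Pi_ip\|^2+16MD|r|_t+M^2\big(8|r|_*|\hat r|_*+|\hat r|_*^2\big).
\end{align*}
Test (b) is reached only when \eqref{tiny} holds. By \eqref{tiny} and \eqref{star}, the last bracket is then at most $|r|_t^2$. So \eqref{C2} also holds on $\mathcal G$.

The body is reset whenever $M$ changes. Once $M\ge10\tau^*_\delta$, it therefore always contains $\mathcal G$, and $M$ is not doubled again. Thus $M\le20\tau^*_\delta$ throughout.

\paragraph{Counting iterations.}
Gr\"unbaum's theorem \cite{grunbaum} states that a half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. Each cut therefore multiplies the volume by at most $1-1/e$. Since $\operatorname{vol}(\cC_0)\le(2\kappa)^{2m}$, each value of $M$ lasts for $O(m\log\kappa)$ rounds.

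Let $\varrho_j$ be the norm of the stored residual at the start of round $j$. After $k$ successful steps in that round, $\|r\|\le2\kappa2^{-k}\varrho_j$. By lines 2 and 3, the number of successful steps is at most
\[
\log_2(\varrho_j/\varrho_{j+1})+\log_2(4\kappa),
\]
where $\varrho_{j+1}$ means $\varepsilon$ in the final round. Each step costs $O(M)$ iterations. The first terms telescope and contribute $O(\tau^*_\delta\log(\varrho/\varepsilon))$ in total. The remaining work in a round, including the tests, is $O(M\log^2\kappa)$. Summing over the rounds and over the powers of two $M\le20\tau^*_\delta$ gives $O(\tau^*_\delta m\log^3\kappa)$.

\paragraph{Termination without a finite benchmark.}
Each round is finite, and the bound on the number of rounds for each $M$ did not use $\tau^*_\delta$. If the algorithm never stopped, then $N\to\infty$. The stored state would eventually be fixed, since each replacement halves its residual. By Lemma \ref{step} and \eqref{wave}, $\|w-w^*\|_t$ would stay bounded in line 2 over all later rounds. At a failed step, \eqref{far} gives $\frac38N|r|_t\le\|w-w^*\|_t$. For large $N$ this contradicts $\|r\|>\varepsilon$. This completes the proof of Theorem 1. \qed

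\subsection*{Appendix 2}

\paragraph{Applying the filter.}
Take $b=0$. Since $\|\tilde r\|=\|H_\omega^{-1}\tilde w\|$, the vector $B\xi$ is the normalized position of the state that minimizes $\|\tilde w-\xi\|^2+N^2\|\tilde r\|^2$. By \eqref{wave}, this is a least-squares problem in $a$. Its quadratic form satisfies
\[
\tfrac14\|a\|^2\le\tfrac18\|a+Ua\|^2+\tfrac{N^2}2\|a-Ua\|^2\le2N^2\|a\|^2 .
\]
Here $R_f$ and $R_g$ are symmetric matrices, so $U^T$, like $U$, costs one iteration. The energy norm defined by this form dominates $\|\tilde w\|$, and the minimizer has energy norm at most $\|\xi\|$. The condition number is at most $8N^2$. The standard conjugate gradient bound therefore gives $B\xi$ with error $\eta'\|\xi\|$ in $O(N\log(2/\eta'))$ iterations.

Put $\eta=2^{-8k}/(12R)$ and $\eta'=\eta/(2k)$. As $\|B\|\le1$, the error after $k$ applications is at most $((1+\eta')^k-1)\|\xi\|\le\eta\|\xi\|$. One probe thus costs $O(Nk(k+\log R))$ iterations.

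\paragraph{A convex potential.}
Let $\ell=4k$, and define the smooth even functions
\[
\psi(h)=\Big(\frac{h^2}{h^2+N^2}\Big)^{2k},\qquad\varphi(h)=\int_0^{|h|}\frac{\psi(t)}t\,dt .
\]
On $h>0$, $\psi$ increases and $\psi(h)/h^\ell$ decreases. Hence $0\le h\psi'(h)\le\ell\psi(h)$ and $\psi\le\ell\varphi$. For $E$ in the commuting family spanned by $I$ and the matrices $E(\omega)$, put
\[
\Phi(E)=\tr\varphi(e^{E/2}He^{E/2}),\qquad\Gamma(E)=\tr\psi(e^{E/2}He^{E/2}).
\]
Differentiate in a direction $\Delta$ from this family. The matrix $S=e^{E/2}He^{E/2}$ has derivative $\frac12(\Delta S+S\Delta)$. Therefore
\[
\Phi'=\tr(\Delta\psi(S)),\qquad|\Gamma'|=|\tr(\Delta S\psi'(S))|\le\ell\|\Delta\|\Gamma .
\]
In an eigenbasis of $S$ with eigenvalues $h_i$, the divided difference formula \cite[Theorem V.3.3]{bhatia} gives
\[
\Phi''=\sum_{i,j}\Delta_{ij}^2\,C_{ij},\qquad C_{ij}=\frac{(h_i+h_j)^2}2\cdot\frac{\psi(h_i)-\psi(h_j)}{h_i^2-h_j^2},
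\]
extended by continuity. Each $C_{ij}$ is nonnegative. For $|h_i|>|h_j|$,
\[
C_{ij}\le\psi(h_i)\frac{1-|h_j/h_i|^\ell}{1-|h_j/h_i|}\le\ell\psi(h_i).
\]
It follows that $0\le\Phi''\le2\ell\tr(\Delta^2\psi(S))\le2\ell\|\Delta\|^2\Gamma$. So $\Phi$ is convex. Using the bound on $\Gamma'$, we also obtain, for $\|\Delta\|\le1/\ell$,
\begin{equation}\label{taylor}
\Phi(E+\Delta)\le\Phi(E)+\tr(\Delta\psi(S))+3\ell\|\Delta\|^2\Gamma(E).
\end{equation}

\paragraph{Descent.}
Let $K=5\tau^*$. By Lemma \ref{eb}, some $\omega^*\in[-R,R]^m$ has $\|H_{\omega^*}\|\le K$. Suppose $N\ge12K$, and put $\zeta=n2^{-8k}$. At $E(\omega^*)+I$, the matrix $S$ has norm at most $eK\le N/4$. Since $\varphi(h)\le(|h|/N)^\ell/\ell$, we get $\Phi(E(\omega^*)+I)\le\zeta$.

Let $\Phi$ and $\Gamma$ denote the values at the current $E(\omega)$, and let $G$ be the gradient of $\Phi$ with respect to $\omega$. The derivative of $\Phi$ in the direction $I$ is $\Gamma$. Convexity therefore gives
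\begin{equation}\label{gap}
\ip G{\omega^*-\omega}\le\zeta-\Phi-\Gamma .
\end{equation}

The exact probe $(u,v)=B^k\xi$ has covariance $\psi(H_\omega)$, so $G_i=\mathbb E(\|\Pi_iu\|^2-\|\Pi_iv\|^2)$. This is a stochastic diagonal estimator in the sense of \cite{bekas}. The $2m$ quantities $\|\Pi_iu\|^2$ and $\|\Pi_iv\|^2$ are nonnegative Gaussian quadratic forms. Each has standard deviation at most $\sqrt2$ times its mean, and their means sum to $\Gamma$. Inexact filtering changes them by at most $3\eta\|\xi\|^2$ in total. Hence
\begin{equation}\label{noise}
2R\,\mathbb E\|\hat G-G\|_1\le2R\Big(\frac\Gamma{4R}+6n\eta\Big)=\frac\Gamma2+\zeta .
\end{equation}

The update is a Frank--Wolfe step \cite{fw} towards $\omega^\circ=-R\operatorname{sign}(\hat G)$, so it stays in $[-R,R]^m$. Since $\omega^\circ$ minimizes $\ip{\hat G}\cdot$ on this cube,
\[
\ip G{\omega^\circ-\omega}\le\ip G{\omega^*-\omega}+2R\|\hat G-G\|_1 .
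\]
The step has $\|\Delta\|\le2\gamma R\le1/\ell$, and the last term of \eqref{taylor} is at most $\gamma\Gamma/2$. Combining \eqref{taylor}--\eqref{noise}, the terms in $\Gamma$ cancel:
\[
\mathbb E[\Phi_{\rm new}\mid\omega]\le(1-\gamma)\Phi+2\gamma\zeta .
\]
Initially $\|H_0\|\le\kappa K\le\kappa N$, so $\Phi\le2n(1+R)\le4nR$. At the end of line 2 we therefore have
\[
\mathbb E\Phi\le ne^{-6k}+2\zeta\le3\zeta,\qquad\mathbb E\Gamma\le12k\zeta .
\]

\paragraph{The stopping test.}
Note that $8n\le2^k$. If $N\ge12K$, the final probe has expected squared norm at most $2\,\mathbb E\Gamma+4n\eta^2\le25k\zeta$. By Markov's inequality, it is rejected with probability at most $25kn2^{-4k}\le2^{-k}$.

For arbitrary $N$, suppose that $\|H_\omega\|>N$. Then $B$ has an eigenvalue of at least $1/2$, so $\|B^k\xi\|\ge2^{-k}|\xi_1|$ for a standard normal $\xi_1$. Acceptance requires $|\xi_1|\le2^{1-k}$ or $\eta\|\xi\|>2^{-2k}$. These events have total probability at most $1.6\cdot2^{-k}+2n\eta^22^{4k}\le2^{1-k}$.

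Summed over $N=1,2,4,\dots$, the two kinds of error have probability at most $\sum_N3\beta/(8N)<\beta$. If neither occurs, the algorithm stops with $K(\Theta)\le N\le24K=120\tau^*$. For each $N$ it makes $O(kR^2(k+\log R))$ updates of $O(R^2)$ probes each, which costs $O(NR^4k^2(k+\log R)^2)$ iterations. Summing over $N$ proves Theorem 2. \qed

\subsection*{Appendix 3}

Normalize so that $\Theta=I$, and take $b=0$. For the penalty $tI$ we have $R_f=(tI-P)(tI+P)^{-1}$, and similarly for $R_g$. Thus
\[
I-T_{tI,\alpha}=\alpha t\,(tI+Q)^{-1}(P+Q)(tI+P)^{-1}.
\]
Put $W=Z-Z^T$. Since $XQ=\frac12I+Z$ and $PX=\frac12I-Z^T$,
\[
\alpha(I-T_{tI,\alpha})^{-1}=I+tX+W+t^{-1}Y .
\]
By hypothesis, the matrix polynomial $V(t)=t^2X+tW+Y$ therefore satisfies
\[
\rho(V(t))\le C_0:=2\Big(1+\frac{\bar\alpha}{1-\rho_0}\Big)\qquad\text{for }t\in[1,2].
\]
For each $j$, the polynomial $\tr V(t)^j$ has degree at most $2j$ and is bounded by $nC_0^j$ on $[1,2]$.

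Bernstein's lemma \cite[Theorem 5.5.7]{ransford} implies that a polynomial of degree $d$ bounded by $1$ on $[-1,1]$ is bounded by $(2|z|+1)^d$ at every complex $z$. Apply it with $z=2t-3$. For $t\in\{\mathrm i,2\mathrm i\}$ we get $|\tr V(t)^j|\le n(121C_0)^j$. Every matrix $V$ satisfies $\rho(V)=\limsup_j|\tr V^j|^{1/j}$, so the dimension disappears in the limit:
\[
\rho(V(\mathrm i))\le121C_0,\qquad\rho(V(2\mathrm i))\le121C_0 .
\]

The matrices $V(\mathrm i)=Y-X+\mathrm iW$ and $V(2\mathrm i)=Y-4X+2\mathrm iW$ are Hermitian, so their norms equal their spectral radii. Taking entrywise real and imaginary parts bounds $\|Y-X\|$, $\|Y-4X\|$ and $\|W\|$ by $121C_0$. Hence $\|X\|$ and $\|Y\|$ are $O(C_0)$.

It remains to bound $Z_0=(Z+Z^T)/2$. From $(\frac12I-Z)(\frac12I+Z)=XPXQ=XY$ we get $Z^2=\frac14I-XY$. The symmetric part of $Z^2$ is $Z_0^2+W^2/4$. Therefore
\[
\|Z_0\|^2\le\tfrac14+\|X\|\|Y\|+\tfrac14\|W\|^2=O(C_0^2).
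\]
All blocks of $H$ thus have norm $O(C_0)$, which proves Theorem 3. \qed

\begin{thebibliography}{99}\small
\bibitem{abbas} H. Abbaszadehpeivasti and M. Zamani. On the convergence rate of the Douglas--Rachford splitting algorithm. arXiv:2509.06676, 2025.
\bibitem{applegate} D. Applegate, O. Hinder, H. Lu and M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. \emph{Math. Program.} 201, 2023.
\bibitem{bekas} C. Bekas, E. Kokiopoulou and Y. Saad. An estimator for the diagonal of a matrix. \emph{Appl. Numer. Math.} 57, 2007.
\bibitem{bhatia} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{dogan} M. L. Do\u{g}an, A. Erg\"ur and E. Tsigaridas. Optimal preconditioning is a geodesically convex optimization problem. arXiv:2512.06618, 2025.
\bibitem{drus} D. Drusvyatskiy and A. S. Lewis. Error bounds, quadratic growth, and linear convergence of proximal methods. \emph{Math. Oper. Res.} 43, 2018.
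\bibitem{eckstein} J. Eckstein and D. P. Bertsekas. On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators. \emph{Math. Program.} 55, 1992.
\bibitem{fw} M. Frank and P. Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.} 3, 1956.
\bibitem{ghadimi} E. Ghadimi, A. Teixeira, I. Shames and M. Johansson. Optimal parameter selection for the alternating direction method of multipliers (ADMM): quadratic problems. \emph{IEEE Trans. Automat. Control} 60, 2015.
\bibitem{giselsson} P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas--Rachford splitting and ADMM. \emph{IEEE Trans. Automat. Control} 62, 2017.
\bibitem{grunbaum} B. Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.} 10, 1960.
\bibitem{halpern} B. Halpern. Fixed points of nonexpanding maps. \emph{Bull. Amer. Math. Soc.} 73, 1967.
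\bibitem{he} B. He, H. Yang and S. Wang. Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities. \emph{J. Optim. Theory Appl.} 106, 2000.
\bibitem{jambulapati} A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford and K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.
\bibitem{kunstner} F. Kunstner, V. S. Portella, M. Schmidt and N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. \emph{NeurIPS}, 2023.
\bibitem{lozenski} L. Lozenski, M. T. McCann and B. Wohlberg. An adaptive multiparameter penalty selection method for multiconstraint and multiblock ADMM. Preprint, 2025.
\bibitem{nishihara} R. Nishihara, L. Lessard, B. Recht, A. Packard and M. I. Jordan. A general analysis of the convergence of ADMM. \emph{ICML}, 2015.
\bibitem{online} Online penalty parameter adaptation for ADMM: from convex theory to nonconvex AI workloads. arXiv:2612.08436, 2026.
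\bibitem{ransford} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{robinson} S. M. Robinson. Some continuity properties of polyhedral multifunctions. \emph{Math. Program. Study} 14, 1981.
\bibitem{rockafellar} R. T. Rockafellar. Monotone operators and the proximal point algorithm. \emph{SIAM J. Control Optim.} 14, 1976.
\bibitem{sezginer} R. S. Sezginer and M. L. Overton. The largest singular value of $e^XA_0e^{-X}$ is convex on convex sets of commuting matrices. \emph{IEEE Trans. Automat. Control} 35, 1990.
\bibitem{song} J. Song, W. Lu, Y. Lei, Y. Tang, Z. Pan and J. Duan. Optimizing ADMM and over-relaxed ADMM parameters for linear quadratic problems. \emph{AAAI}, 2024. arXiv:2401.00657.
\bibitem{xu} Z. Xu, M. A. T. Figueiredo and T. Goldstein. Adaptive ADMM with spectral penalty parameter selection. \emph{AISTATS}, 2017.
\bibitem{zaupa} A. Zaupa and M. Johansson. Accelerating convergence of ADMM for quadratic programming through per-constraint penalty adaptation. arXiv:2612.18827, 2026.
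\bibitem{zhang} W. Zhang, W. Gao and M. Udell. Operator splitting methods with online scaling. arXiv:2609.10732, 2026.
\end{thebibliography}

\end{document}
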